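# Hadamard's Inequality Suffices for PAC Learning with Low Bellman Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Krishnamurthy, Agarwal, Langford and Schapire proved that their algorithm OLIVE learns a contextual decision process of Bellman rank $M$ from $\tilde O(M^2H^3K\log(N\zeta/\delta)/\epsilon^2)$ episodes. We give a short, self-contained proof of this theorem, with the same algorithm, thresholds and sample sizes. Earlier analyses follow an ellipsoid or a Gram matrix through the run. We instead collect the Bellman errors of the run in a matrix and apply Hadamard's inequality once, to its lower triangle. The argument needs only the rank of the matrix and the sizes of its entries.

## 1 Introduction

Why does optimistic elimination of value functions stop after few iterations?

This is the main difficulty in the PAC guarantee for OLIVE (Jiang et al., 2017, Theorem 1). With exact estimates the answer is immediate: the Bellman errors met at one level form a nonsingular triangular matrix, whose size cannot exceed the Bellman rank. With sampling error the matrix is only nearly triangular, and existing proofs turn to a potential function. We show that the noiseless argument can be repaired directly.

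**A single determinant.** Erase the small entries above the diagonal. What remains is triangular with a large diagonal, so its determinant is large. Its columns also lie close to an $M$-dimensional subspace, so its determinant is small. After a rescaling of rows and columns, these two bounds conflict unless the matrix has size $\tilde O(M)$.

**The full guarantee.** This comparison, a telescoping sum and a union bound prove the theorem with its original parameters. The only results we quote are the inequalities of Hadamard, Hoeffding and Bernstein. Table 1 shows what is removed.

| Argument | Auxiliary objects | Main tools |
|---|---|---|
| Jiang et al. (2017) | factor vectors, a sequence of minimum-volume ellipsoids | Todd's theorem on slab cuts, volume estimates |
| Du et al. (2021), Jin et al. (2021) | factor vectors, a sequence of regularized Gram matrices and their inverses | determinant updates, Cauchy–Schwarz in dual norms, a trace bound, an implicit inequality for the number of iterations |
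| Rank bound of [PT26] | factor vectors, inverse matrices | determinant updates |
| This paper | one rescaled submatrix and its column space | two geometric series, Hadamard's inequality |

*Table 1: Ways to bound the length of a nearly triangular sequence of rank at most $M$.*

**Related work.** The model, the algorithm and the theorem are due to Jiang et al. (2017). So are the telescoping identity, the optimism argument and the choice of concentration inequalities, all of which we re-derive. Their iteration bound rests on a theorem of Todd (1982). Du et al. (2021) gave a simpler analysis of a variant of OLIVE using the elliptical potential lemma. Jin et al. (2021) analyzed OLIVE through the Bellman Eluder dimension, which for low Bellman rank is controlled by the determinant argument of Russo and Van Roy (2013). Li et al. (2022) study the relation between eluder dimension and rank.

The closest work on the matrix question is the recent preprint [PT26], a triangular counterpart of Alon's (2009) bound for perturbed identity matrices. Its Theorem 1.2 treats a wider range of parameters and covers our Lemma 2 up to constants. Its proof writes the entries as inner products and uses the rank-one update formula for determinants. We therefore claim no novelty for the statement of Lemma 2. Our contribution is its one-step proof and the resulting analysis of OLIVE.

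Both ingredients of that proof have precedents. Pudlák (2000) used determinants to show that a matrix is far from having low rank. Shrinking one triangle of a matrix by a geometric diagonal similarity is a textbook device (Horn and Johnson, 2013, Section 5.6), and geometric weights also appear in discounted elliptical potentials (Russac et al., 2019).

## 2 Contextual Decision Processes and Bellman Rank

### 2.1 Model

A *contextual decision process* (CDP) has a context space $\mathcal X$, a set $\mathcal A$ of $K$ actions, and a horizon $H$. An episode is a sequence $x_1,a_1,r_1,\dots,x_H,a_H,r_H,x_{H+1}$. The context $x_1$ has a fixed distribution, and the law of $(r_h,x_{h+1})$ may depend on everything earlier in the episode. Rewards satisfy $r_h\ge0$ and $\sum_h r_h\le1$. A policy $\pi:\mathcal X\to\mathcal A$ has value $V^\pi=\mathbb E[\sum_h r_h\mid a_{1:H}\sim\pi]$.

The learner has a class $\mathcal F$ of $N$ functions $f:\mathcal X\times\mathcal A\to[0,1]$, with the convention $f(x_{H+1},\cdot)=0$. Each $f$ has a greedy policy $\pi_f$, and we abbreviate $f(x)=f(x,\pi_f(x))$. Its *predicted value* and its *residual* at level $h$ are

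$$
V_f=\mathbb E[f(x_1)],\qquad Y_h(f)=f(x_h,a_h)-r_h-f(x_{h+1})\in[-2,1].
$$

### 2.2 Bellman Errors and Bellman Rank

**Definition 1 (Average Bellman error and validity).** Let

$$
\mathcal E(f,\pi,h)=\mathbb E\big[Y_h(f)\ \big|\ a_{1:h-1}\sim\pi,\ a_h\sim\pi_f\big].
$$

Call $f$ *valid* if $\mathcal E(f,\pi_{f'},h)=0$ for all $f'\in\mathcal F$ and $h\in[H]$. As in Jiang et al., $\mathcal F$ is assumed to contain a valid function. Let $f^\star$ maximize $V^{\pi_f}$ among the valid functions, and put $V^\star_{\mathcal F}=V^{\pi_{f^\star}}$.

**Definition 2 (Bellman factorization).** A *Bellman factorization* with rank $M\ge1$ and norm parameter $\zeta$ consists of maps $\nu_h,\xi_h:\mathcal F\to\mathbb R^M$ such that, for all $f,f',h$,

$$
\mathcal E(f,\pi_{f'},h)=\langle\nu_h(f'),\xi_h(f)\rangle,\qquad \|\nu_h(f')\|_2\,\|\xi_h(f)\|_2\le\zeta .
$$

We will use only the following consequence:

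$$
\text{for each }h,\text{ the matrix }\big(\mathcal E(f,\pi_{f'},h)\big)_{f',f}\text{ has rank at most }M\text{ and entries in }[-\zeta,\zeta].\tag{1}
$$

## 3 Algorithm and Main Result

### 3.1 Algorithm

**Algorithm 1: OLIVE (Jiang et al., 2017).** Draw $n_{\rm est}$ initial contexts, and let $\hat V_f$ be the sample mean of $f(x_1)$. Set $\mathcal F_0=\mathcal F$. For $t=1,2,\dots$:

1. **Choose** $f_t\in\arg\max_{f\in\mathcal F_{t-1}}\hat V_f$, and let $\pi_t=\pi_{f_t}$.
2. **Evaluate.** Run $\pi_t$ for $n_{\rm eval}$ episodes. For each $h$, let $\tilde{\mathcal E}_{t,h}$ be the sample mean of $Y_h(f_t)$.
3. **Test.** If $\sum_h\tilde{\mathcal E}_{t,h}\le5\epsilon/8$, return $\pi_t$. Otherwise take a level $h_t$ with $\tilde{\mathcal E}_{t,h_t}\ge5\epsilon/(8H)$.
4. **Explore.** Run $n$ episodes that follow $\pi_t$, except that $a_{h_t}$ is uniform. For each $f$, let $\hat{\mathcal E}_t(f)$ be the sample mean of $K\,\mathbf 1[a_{h_t}=\pi_f(x_{h_t})]\,Y_{h_t}(f)$.
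5. **Eliminate.** Set $\mathcal F_t=\{f\in\mathcal F_{t-1}:|\hat{\mathcal E}_t(f)|\le\phi\}$.

**Intuition.** Among the iterations that select a given level, tabulate the error of the $j$-th function under the $i$-th policy. Entries with $i<j$ are small, because that function survived the earlier eliminations. Diagonal entries are large, because they caused the level to be selected. By (1), the table has rank at most $M$.

### 3.2 Sample Complexity

Logarithms are natural, and sample sizes are rounded up. Write

$$
\Lambda=\log\big(6H\sqrt M\zeta/\epsilon\big),\qquad t_{\max}=\lfloor5HM\Lambda\rfloor .
$$

Throughout we take $t_{\max}\ge1$. This only excludes degenerate values of $\zeta$, as the remark below explains.

**Theorem 1 (Jiang et al., 2017).** *Let $\epsilon,\delta\in(0,1)$, and suppose that the CDP and $\mathcal F$ admit a Bellman factorization with parameters $M,\zeta$. Run OLIVE with*

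$$
\phi=\frac{\epsilon}{12H\sqrt M},\qquad n_{\rm est}=\frac{32}{\epsilon^2}\log\frac{6N}{\delta},
$$

$$
n_{\rm eval}=\frac{288H^2}{\epsilon^2}\log\frac{12H^2M\Lambda}{\delta},\qquad n=\frac{4608H^2MK}{\epsilon^2}\log\frac{12NHM\Lambda}{\delta}.
$$

*With probability at least $1-\delta$, it returns a policy $\hat\pi$ with $V^{\hat\pi}\ge V^\star_{\mathcal F}-\epsilon$ after*

$$
\tilde O\!\left(\frac{M^2H^3K}{\epsilon^2}\log\frac{N\zeta}{\delta}\right)
$$

*episodes. Here $\tilde O$ hides polylogarithmic factors in the parameters other than $N$ and $\delta$.*

**Remark.** We have $t_{\max}\ge1$ whenever $\zeta\ge\epsilon/(2H)$, and $\zeta$ can always be enlarged. The original proof tacitly assumes more, since it takes a union bound over $HM\Lambda/\log(5/3)$ iterations and the first iteration always occurs.

Some such convention is necessary. Take $H=K=M=N=1$, $\epsilon=1/2$, $\delta=1/4$, a Bernoulli$(1/2)$ reward, and the prediction $1/2$. Every $\zeta>0$ is then admissible, including one that gives $n_{\rm eval}=n=1$. With that choice, OLIVE eliminates its only function with probability $1/2$.

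## 4 Extensions

The same proof gives two further results. Details are in Appendix B.

### 4.1 No Norm Parameter

**Corollary 1.** *If each Bellman error matrix has rank at most $M$, then Theorem 1 holds with $\zeta=2$, with no assumption on norms.*

A similar statement follows from the original theorem if one first rebalances the factorization using John's theorem (see Linial et al., 2007). Our proof needs no rebalancing.

### 4.2 Approximate Validity and Approximate Rank

Call $f$ *$\theta$-valid* if $|\mathcal E(f,\pi_{f'},h)|\le\theta$ for all $f',h$. Suppose that such a function exists, and let $V^\star_{\mathcal F,\theta}$ be the largest $V^{\pi_f}$ among them. Given also $\eta\ge0$, the robust algorithm OLIVER of Jiang et al. uses the threshold $\phi+\theta$ in Step 5, and replaces $\epsilon$ in Step 3 by

$$
\epsilon'=\epsilon+2H\big(3\sqrt M(\theta+\eta)+\eta\big).
$$

We recover their guarantee for it.

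**Corollary 2.** *Suppose that each Bellman error matrix is entrywise within $\eta$ of a matrix with rank at most $M$ and entries in $[-\zeta,\zeta]$. With the parameters, success probability and episode bound of Theorem 1, OLIVER returns a policy of value at least $V^\star_{\mathcal F,\theta}-\epsilon-8H\sqrt M(\theta+\eta)$.*

## 5 Proof of the Main Result

We state three lemmas and then assemble them. They are proved in Appendix A.

### 5.1 Key Lemmas for Theorem 1

The first lemma gives the stopping test its meaning.

**Lemma 1 (Telescoping).** *Every $f\in\mathcal F$ satisfies $V_f-V^{\pi_f}=\sum_{h=1}^H\mathcal E(f,\pi_f,h)$.*

The second takes the place of the volumetric argument.

**Lemma 2 (Nearly triangular matrices).** *Let $M,T\ge1$, and let $A$ be a real $T\times T$ matrix of rank at most $M$ such that*

$$
|A_{ij}|\le1\ \ (i<j),\qquad |A_{jj}|\ge3\sqrt M\ \ (\text{all }j),\qquad |A_{ij}|\le B\ \ (\text{all }i,j).
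$$

*Then $T\le4M\log B$.*

The third contains all of the probability.

**Lemma 3 (Deviation bounds).** *With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$, all $h\in[H]$, and all estimates computed up to the end of iteration $t_{\max}$:*

- (a) $\hat V_f-\hat V_{f^\star}\le V_f-V_{f^\star}+\epsilon/4$;
- (b) $|\tilde{\mathcal E}_{t,h}-\mathcal E(f_t,\pi_t,h)|\le\epsilon/(8H)$;
- (c) $|\hat{\mathcal E}_t(f)-\mathcal E(f,\pi_t,h_t)|\le\phi$.

### 5.2 Proof of Theorem 1

Work on the event of Lemma 3, and consider iterations $t\le t_{\max}$. By (c) and validity, $f^\star$ is never eliminated, so Step 1 is well defined.

**A returned policy is near-optimal.** Step 1 gives $\hat V_{f_t}\ge\hat V_{f^\star}$, so $V_{f_t}\ge V_{f^\star}-\epsilon/4$ by (a). Lemma 1 and validity give $V_{f^\star}=V^\star_{\mathcal F}$. If $\pi_t$ is returned, Lemma 1 and (b) yield

$$
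V^{\pi_t}=V_{f_t}-\sum_h\mathcal E(f_t,\pi_t,h)\ \ge\ V^\star_{\mathcal F}-\frac\epsilon4-\frac{5\epsilon}8-\frac\epsilon8=V^\star_{\mathcal F}-\epsilon .
$$

**A policy is returned by iteration $t_{\max}$.** Suppose not. Let $h$ be a level that is selected at least once, and let $t_1<\dots<t_T\le t_{\max}$ be the iterations that select it. Define

$$
A_{ij}=\frac{\mathcal E(f_{t_j},\pi_{t_i},h)}{2\phi}.
$$

This matrix meets the hypotheses of Lemma 2:

- By (1), its rank is at most $M$, and $|A_{ij}|\le\zeta/(2\phi)=e^\Lambda$.
- If $i<j$, then $f_{t_j}\in\mathcal F_{t_i}$, so Step 5 and (c) give $|A_{ij}|\le1$.
- Step 3 and (b) give $\mathcal E(f_{t_j},\pi_{t_j},h)\ge\epsilon/(2H)=6\sqrt M\phi$, so $A_{jj}\ge3\sqrt M$.

Hence $T\le4M\Lambda$, and summing over levels gives $t_{\max}\le4HM\Lambda$. But $3\le A_{11}\le e^\Lambda$ forces $\Lambda>1$, so $t_{\max}>5HM\Lambda-1>4HM\Lambda$. This is a contradiction.

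The number of episodes is therefore at most

$$
n_{\rm est}+5HM\Lambda\,(n_{\rm eval}+n)=\tilde O\!\left(\frac{M^2H^3K}{\epsilon^2}\log\frac{N\zeta}{\delta}\right).\qquad\blacksquare
$$

## 6 Conclusions and Discussion

The guarantee for OLIVE needs no measure of progress per iteration. It follows from bounding one determinant in two ways. The cost is a constant: we allow $4M\Lambda$ eliminations per level, where Jiang et al. obtain $M\Lambda/\log(5/3)$. Lemma 3 shows that their sample sizes already cover the extra iterations, so the theorem is unaffected.

We leave two questions.

1. The frameworks of Du et al. and Jin et al. extend well beyond finite rank. Which of their results admit an equally direct proof?
2. Can a single determinant also simplify regret analyses, where errors of many sizes must be counted together?

## Appendix

## A Proofs of the Main Lemmas

We use three classical inequalities. In the last two, $\bar X$ is the mean of $m$ independent copies of a random variable $X$, and $s>0$.

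- **Hadamard.** The absolute determinant of a real square matrix is at most the product of the Euclidean lengths of its columns.
- **Hoeffding.** If $X$ lies in an interval of length $\ell$, then $\Pr[\bar X-\mathbb EX>s]\le\exp(-2ms^2/\ell^2)$.
- **Bernstein.** If $\operatorname{Var}X\le v$ and $|X-\mathbb EX|\le b$, then $\Pr[|\bar X-\mathbb EX|>s]\le2\exp\big(-ms^2/(2v+2bs/3)\big)$.

### A.1 Proof of Lemma 1

On an episode that follows $\pi_f$, we have $Y_h(f)=f(x_h)-r_h-f(x_{h+1})$. Thus $\sum_hY_h(f)=f(x_1)-\sum_hr_h$. Take expectations. $\blacksquare$

### A.2 Proof of Lemma 2

Put $q=1+1/M$ and $C_{ij}=q^{(i-j)/2}A_{ij}/\sqrt M$. This only rescales rows and columns, so the column space $W$ of $C$ has dimension at most $M$.

Write $C=L+U$, with $L$ lower triangular and $U$ strictly upper triangular. Then $|\det L|\ge3^T$, and the columns of $U$ and $L$ satisfy

$$
\|U_j\|^2\le\frac1M\sum_{k\ge1}q^{-k}=1,\qquad
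\|L_j\|^2\le\frac{B^2}M\sum_{k=0}^{T-1}q^{k}\le B^2q^T\le R^2,
$$

where $R=Be^{T/(2M)}\ge1$.

Let $S$ be the linear map that multiplies $W$ by $1/R$ and is the identity on $W^\perp$. The component of $L_j$ in $W$ has length at most $R$. Its component in $W^\perp$ has length at most $1$, because $L_j+U_j\in W$. So $\|SL_j\|\le\sqrt2$, and Hadamard's inequality gives

$$
R^{-M}\,3^T\ \le\ |\det(SL)|\ \le\ 2^{T/2}.
$$

Since $R^M=B^Me^{T/2}$ and $9/2>e^{3/2}$, we conclude that $B^M\ge\big(9/(2e)\big)^{T/2}\ge e^{T/4}$. $\blacksquare$

### A.3 Proof of Lemma 3

Each batch consists of fresh episodes, which are i.i.d. given the earlier batches. We apply the tail bounds conditionally on the past and add the failure probabilities, using $1\le t_{\max}\le5HM\Lambda$.

**(a)** For $f\ne f^\star$, apply Hoeffding's inequality to $f(x_1)-f^\star(x_1)\in[-1,1]$. The failure probability is at most $\exp(-n_{\rm est}\epsilon^2/32)\le\delta/(6N)$. The total over $f$ is at most $(N-1)\delta/(6N)$.

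**(b)** For fixed $t$ and $h$, apply Hoeffding's inequality to $\pm Y_h(f_t)$, with $\ell=3$. The failure probability is at most

$$
2\exp\!\left(-\frac{n_{\rm eval}\,\epsilon^2}{288H^2}\right)\le\frac{\delta}{6H^2M\Lambda}.
$$

The total over the $Ht_{\max}$ pairs is at most $5\delta/6$.

**(c)** For fixed $t$ and $f$, let $X=K\,\mathbf 1[a_{h_t}=\pi_f(x_{h_t})]\,Y_{h_t}(f)$. Given the episode up to $x_{h_t}$, the indicator equals $1$ with probability $1/K$. Hence $\mathbb EX=\mathcal E(f,\pi_t,h_t)$ and $\mathbb EX^2\le4K$. Also $X\in[-2K,K]$, so $|X-\mathbb EX|\le3K$.

Put $p=\delta/(12NHM\Lambda)$. Then $p\le5/(12N)$ and $n\phi^2\ge32K\log(1/p)$. As $\phi\le1$, Bernstein's inequality bounds the failure probability by

$$
2\exp\!\left(-\frac{n\phi^2}{8K+2K\phi}\right)\le2p^3 .
$$

The total over $t$ and $f$ is at most $2Nt_{\max}p^3\le(5\delta/6)\,p^2\le\delta/(6N)$.

The three totals add up to at most $\frac{(N-1)\delta}{6N}+\frac{5\delta}6+\frac{\delta}{6N}=\delta$. $\blacksquare$

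## B Proofs of Extensions

**Proof of Corollary 1.** The proof of Theorem 1 uses the factorization only through (1). Average Bellman errors lie in $[-2,1]$, so (1) holds with $\zeta=2$. $\blacksquare$

**Proof of Corollary 2.** Let $g$ be a $\theta$-valid function attaining $V^\star_{\mathcal F,\theta}$. The proof of Lemma 3 applies unchanged to OLIVER, with $g$ in place of $f^\star$. On that event, $g$ survives the threshold $\phi+\theta$.

Lemma 1 gives $V_g\ge V^\star_{\mathcal F,\theta}-H\theta$. As in Section 5.2, a returned policy therefore falls short of $V^\star_{\mathcal F,\theta}$ by at most

$$
H\theta+\frac\epsilon4+\frac{5\epsilon'}8+\frac\epsilon8\ \le\ H\theta+\epsilon'\ \le\ \epsilon+8H\sqrt M(\theta+\eta).
$$

For termination, put $\gamma=2\phi+\theta+\eta$. Take the same rows and columns as in Section 5.2, now from the low-rank approximation. Entries above the diagonal have absolute value at most $\gamma$. Diagonal entries are at least $\epsilon'/(2H)-\eta=3\sqrt M\gamma$. After division by $\gamma$, Lemma 2 applies with $B=e^\Lambda\ge\zeta/\gamma$, and the count of iterations is unchanged. $\blacksquare$
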